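# A Short Soundness Proof for Polynomial Cost Martingales under Bounded Updates and Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the soundness theorem of Wang, Fu, Goharshady, Chatterjee, Qin and Shi for cost analysis of nondeterministic probabilistic programs. For programs with bounded updates and an exponentially decaying tail of the termination time, it states that polynomial cost super- and submartingales bound the maximum expected cost from above and below. The costs may be unbounded and of either sign.

We prove this theorem without optional stopping. We compare the cost of each run with a series that does not involve the costs, and we compute the mean of that series by cancellation. The proof needs no martingale theory and no estimate on the size of the costs, so it also applies to arbitrary Borel cost functions.

## 1 Introduction

In this work, we simplify the proof that polynomial certificates give correct bounds on expected cost. We first recall the problem and the known proofs, and then describe our argument.

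***Cost analysis.*** A nondeterministic probabilistic program makes some choices at random and leaves others to a scheduler. Its statements may incur costs or earn rewards. The task is to bound the largest expected total cost that a scheduler can achieve.

***Polynomial cost martingales.*** Wang et al. [11] attach a polynomial to each label of the program and impose a one-step inequality on the resulting function $h$. Their main theorem [11, Theorems 6.10 and 6.12] assumes that updates are bounded and that the termination time has an exponential tail. It concludes that the initial value of $h$ is an upper or a lower bound, according to the direction of the inequality.

***Previous approaches.*** The proof in [11] forms the process
$$Y_n=(\text{value of }h\text{ at step }n)+(\text{cost of the first }n\text{ steps}).$$
It shows that $Y_n$ is a super- or submartingale, bounds its increments, and applies a purpose-built extension of the Optional Stopping Theorem (OST). The simplest later route that we know is that of Wang, Hoffmann and Reps [9, 10], developed for programs without nondeterminism. It dominates $Y_n$ by an integrable function of the termination time. Schreuder et al. [8] allow any integrable dominating variable. These works improve the stopping theorem, but one must still establish both a martingale property and an integrable bound for $Y_n$.

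***Our contribution.*** We dispense with the process $Y_n$.

1. Under the hypotheses of [11], we derive both bounds from one identity (Lemma 5.1 and Theorem 6.1). The only analytic tool is termwise integration of a series.
2. The identity does not mention the costs. Under the same assumptions on updates and termination, the cost functions therefore need only be Borel.
3. The lower bound comes with an explicit memoryless scheduler. This supplies a step missing from the proof in [11] (Remark 2).

The identity is a form of Dynkin's formula, and comparisons of this kind are classical in dynamic programming (Section 7). Our contribution is the resulting short proof. For completeness, we also prove the other two probabilistic theorems of [11], namely the bound for nonnegative costs and nonnegative certificates, and the extended OST.

Section 2 fixes the definitions, and Sections 3 and 4 explain the idea. The proof of the main theorem is in Sections 5 and 6.1.

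## 2 Preliminaries

### 2.1 Series of Random Variables

We use the Fubini–Tonelli theorem for series [12].

**(F)** *If the random variables $Z_n$ are all nonnegative, or if $\sum_n\mathbb E|Z_n|<\infty$, then $\mathbb E\sum_n Z_n=\sum_n\mathbb E Z_n$. In the second case the series converges almost surely and its sum is integrable.*

An expectation *exists* in $[-\infty,\infty]$ if the positive or the negative part is integrable. We write $\mu(f)$ for $\int f\,d\mu$.

### 2.2 Nondeterministic Probabilistic Programs

We work with the control flow graphs of [11].

***Configurations and moves.*** A program has finitely many real variables and finitely many labels, including a start label $\ell_{\rm in}$ and a terminal label $\ell_{\rm out}$. A *configuration* $s=(\ell,\mathbf v)$ consists of a label and a valuation. It has a cost $c(s)$ and a set $A(s)$ of *moves*. Each move is a distribution of the next configuration. In the table, $\ell',\ell_1,\ell_2$ are successor labels and $\delta$ denotes a point mass.

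| Type of $\ell$ | Moves in $A(s)$ | $c(s)$ |
|---|---|---|
| assignment | law of $(\ell',F_\ell(\mathbf v,\mathbf u))$ for a fresh sample $\mathbf u$ | $0$ |
| branching on $\phi$ | $\delta_{(\ell_1,\mathbf v)}$ if $\mathbf v\models\phi$, otherwise $\delta_{(\ell_2,\mathbf v)}$ | $0$ |
| probabilistic | $p\,\delta_{(\ell_1,\mathbf v)}+(1-p)\,\delta_{(\ell_2,\mathbf v)}$ | $0$ |
| nondeterministic | the two moves $\delta_{(\ell_1,\mathbf v)}$ and $\delta_{(\ell_2,\mathbf v)}$ | $0$ |
| tick | $\delta_{(\ell',\mathbf v)}$ | $R_\ell(\mathbf v)$ |
| terminal | $\delta_s$ | $0$ |

The sampling distributions are arbitrary. The updates $F_\ell$, guards $\phi$ and real-valued costs $R_\ell$ are Borel. This includes the polynomial syntax of [11].

***Runs and schedulers.*** A run $s_0,s_1,\dots$ starts at $s_0=(\ell_{\rm in},\mathbf v)$. At step $n$, a *scheduler* selects $\mu_n\in A(s_n)$ as a measurable function of $s_0,\dots,s_n$, and $s_{n+1}$ is drawn from $\mu_n$. By the definition of the distribution of runs,
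$$\mathbb E\,f(s_{n+1})=\mathbb E\,\mu_n(f) \tag{1}$$
for Borel $f\ge0$. Taking positive and negative parts extends (1) to every Borel $f$ for which the left side exists.

***Invariants.*** An *invariant for $\mathbf v$* is a set $I$ of configurations containing all those reachable from $(\ell_{\rm in},\mathbf v)$. We do not need $I$ to be linear.

***Bounded updates and concentration.*** The program has *bounded updates* if there is a constant $M$ such that no assignment executed from $I$ changes a variable by more than $M$. Let $T$ be the first step at which the label is $\ell_{\rm out}$. The program has the *concentration property* from $\mathbf v$ if there are $a,b>0$ such that $\mathbb P(T>n)\le ae^{-bn}$ for all schedulers and all sufficiently large $n$.

### 2.3 Expected Cost and Its Certificates

The accumulated cost is $C_\infty=\sum_{n\ge0}c(s_n)$. We let $\operatorname{supval}(\mathbf v)$ be the supremum of $\mathbb E\,C_\infty$ over the schedulers for which this expectation exists. In the setting of [11], it exists for every scheduler (Remark 1).

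The *pre-expectation* of a function $h$ on configurations is
$$\operatorname{pre}_h(s)=c(s)+\max_{\mu\in A(s)}\mu(h).$$
The six rows of the table give the six clauses of [11, Definition 6.3].

**Definition 2.1 (Polynomial cost martingales [11]).** Consider the following conditions on $h$:

- **(C1)** At each label, $h$ is a polynomial of degree at most $d$ in the variables.
- **(C2)** $h$ vanishes at $\ell_{\rm out}$.
- **(C3)** $\operatorname{pre}_h\le h$ on $I$.
- **(C3′)** $\operatorname{pre}_h\ge h$ on $I$.

A *polynomial upper cost supermartingale* (PUCS) satisfies (C1), (C2) and (C3). A *polynomial lower cost submartingale* (PLCS) satisfies (C1), (C2) and (C3′).

In [11], the inequalities are imposed only at nonterminal labels. This makes no difference, since both sides vanish at $\ell_{\rm out}$.

## 3 A Motivating Example

The running example of [11] is the following loop.

```
1: while x >= 1 do
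2:    x := x + r;
3:    y := r';
4:    tick(x * y)  od
5:
```

The samples take values $\pm1$, with $\mathbb P(r=1)=1/4$ and $\mathbb P(r'=1)=2/3$. We start from $x=x_0\ge0$ and $y=0$. Updates are bounded on the invariant $x\ge0$, $|y|\le1$, and concentration follows from Hoeffding's inequality. The certificate given in [11] is
$$h_1=h_2=\tfrac13(x^2+x),\qquad h_3=\tfrac13(x^2+2x),\qquad h_4=h_1+xy,\qquad h_5=0.$$

Call $h(s_n)-\mu_n(h)$ the *drop* at step $n$. It is the current value of $h$ minus its average next value. Here the drop is zero at labels 2 and 3 and at each successful loop test. At label 4 it equals the cost $xy$. At the final loop test it is $(\theta^2+\theta)/3$, where $\theta$ is the fractional part of $x_0$.

The total drop of a terminating run is therefore $C_\infty+(\theta^2+\theta)/3$. Lemma 5.1 will show that its mean is $h(s_0)$, which gives
$$\mathbb E\,C_\infty=\tfrac13\,(x_0^2+x_0-\theta^2-\theta).$$

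## 4 Main Ideas and Novelty

### 4.1 Outline of the Proof

The general proof has the same two parts as the example. First, the total drop has mean $h(s_0)$. This holds for every $h$ satisfying (C1) and (C2), whether or not it is a certificate. Second, (C3) says that the cost of each step is at most its drop. Condition (C3′) gives the reverse inequality when the scheduler maximizes $h$. These inequalities hold on individual runs, so we can add them before taking any expectation.

### 4.2 Novelty

The following table compares the steps of the two routes.

| Step | Via optional stopping [9–11] | Here |
|---|---|---|
| One-step rule of the semantics | conditional form | unconditional form (1) |
| Polynomial growth of $h$ along runs | needed | needed |
| Filtration and martingale property of $Y_n$ | needed | not needed |
| Growth and integrability of the accumulated cost | needed | not needed |
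| Passage to termination | a stopping theorem, proved by truncating, dominating and taking a limit | one use of (F) |

Fact (F) is a textbook result at the same level as dominated convergence, which the other route also needs. The saving consists of the intermediate steps. In particular, the accumulated cost is never passed through a limit theorem, so its size does not have to be estimated.

### 4.3 Limitations

We do not settle the case of signed costs with unrestricted updates. We also do not revisit the synthesis algorithm of [11] or its running time. That algorithm uses only the statements of the soundness theorems, so it is unaffected.

## 5 The Mean of the Total Drop

**Lemma 5.1.** *Fix an initial valuation $\mathbf v$ and an invariant for it. Assume bounded updates and the concentration property, and let $h$ satisfy (C1) and (C2). Under every scheduler, the total drop*
$$D=\sum_{n\ge0}\bigl(h(s_n)-\mu_n(h)\bigr)$$
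*is integrable, and $\mathbb E\,D=h(s_0)$.*

***Intuition.*** On average, what is subtracted at step $n$ is added back at step $n+1$. We only have to check that the amounts being cancelled have a finite total.

*Proof.* After $n$ steps, each variable has absolute value at most $\|\mathbf v\|_\infty+Mn$. There are finitely many labels, so (C1) and (C2) give a constant $K$ with $|h(s_n)|\le K(n+1)^d\,\mathbf 1_{T>n}$. By concentration,
$$\sum_{n\ge0}\mathbb E|h(s_n)|\;\le\;K\sum_{n\ge0}(n+1)^d\,\mathbb P(T>n)\;<\;\infty. \tag{2}$$
Applying (1) to $|h|$ gives $\mathbb E|\mu_n(h)|\le\mathbb E|h(s_{n+1})|$, so these terms are summable too. By (F), $D$ is integrable and can be integrated term by term. Applying (1) to $h$, we obtain
$$\mathbb E\,D=\sum_{n\ge0}\mathbb E\,h(s_n)-\sum_{n\ge0}\mathbb E\,h(s_{n+1})=h(s_0).\qquad\blacksquare$$

## 6 Soundness of Polynomial Cost Martingales

### 6.1 General Costs and Bounded Updates

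**Theorem 6.1 (Soundness of PUCS and PLCS).** *Fix an initial valuation $\mathbf v$ and an invariant $I$ for it. Assume bounded updates and the concentration property.*

1. *If $h$ is a PUCS, then $\mathbb E\,C_\infty$ exists under every scheduler and is at most $h(\ell_{\rm in},\mathbf v)$. Hence $\operatorname{supval}(\mathbf v)\le h(\ell_{\rm in},\mathbf v)$.*
2. *If $h$ is a PLCS, then under some memoryless scheduler $\mathbb E\,C_\infty$ exists and is at least $h(\ell_{\rm in},\mathbf v)$. Hence $\operatorname{supval}(\mathbf v)\ge h(\ell_{\rm in},\mathbf v)$.*

*Proof.* By concentration, $T<\infty$ almost surely. Costs and drops vanish from step $T$ on, so $C_\infty$ and $D$ are almost surely finite sums.

For part 1, take any scheduler. By (C3), $c(s_n)\le h(s_n)-\mu_n(h)$ for all $n$. Summing gives $C_\infty\le D$.

For part 2, take the scheduler that moves to the successor with the larger value of $h$, choosing the first in case of a tie. It is Borel and memoryless, and it satisfies $c(s_n)+\mu_n(h)=\operatorname{pre}_h(s_n)$. By (C3′), $c(s_n)\ge h(s_n)-\mu_n(h)$ for all $n$. Summing gives $C_\infty\ge D$.

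In both cases, $D$ is integrable with mean $h(\ell_{\rm in},\mathbf v)$ by Lemma 5.1. Thus $\mathbb E\,C_\infty$ exists and satisfies the stated bound. $\blacksquare$

This completes the proof of the main theorem. The next three remarks relate our statement to that of [11].

**Remark 1 (Polynomial costs).** If the costs are polynomial, then $c$ itself satisfies (C1) and (C2) for some degree. Estimate (2) applied to $c$ shows that $C_\infty$ is integrable under every scheduler. Our $\operatorname{supval}$ is then exactly that of [11].

**Remark 2 (The scheduler).** The proof in [11, Appendix D.4] asserts the lower bound for an arbitrary scheduler, which can fail. Consider `if ⋆ then tick(1) else skip fi`. Let $h=1$ at the choice and at the tick, and $h=0$ elsewhere. This is a PLCS, but the scheduler taking the second branch has cost $0$. The theorem concerns the supremum, so choosing the scheduler as above repairs the argument.

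**Remark 3 (Initial valuations).** The statements in [11] range over all $\mathbf v$ with $(\ell_{\rm in},\mathbf v)\in I$. They must be read as requiring $I$ to be an invariant for each such $\mathbf v$, which is automatic for inductive invariants. Theorem 6.1 then applies to each of them.

Invariance for only one valuation would not suffice. For `skip; tick(x)`, let $I$ require $x=0$ at the tick and nothing elsewhere. This is an invariant for $x=0$, and $h=0$ is a PUCS, but the cost from $x=1$ is $1$.

### 6.2 Nonnegative Costs and General Updates

The companion result [11, Theorem 6.14] already has a proof without optional stopping. We record that argument in our notation and claim no simplification of it.

**Theorem 6.2.** *Let $I$ be an invariant for $\mathbf v$ and let $h$ be a PUCS. If $h$ and $c$ are nonnegative on all reachable configurations, then $\operatorname{supval}(\mathbf v)\le h(\ell_{\rm in},\mathbf v)$.*

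*Proof.* Under any scheduler, (C3) and (1) give $\mathbb E\,c(s_n)+\mathbb E\,h(s_{n+1})\le\mathbb E\,h(s_n)$. By induction,
$$\sum_{n<N}\mathbb E\,c(s_n)+\mathbb E\,h(s_N)\le h(s_0).$$
Discard the nonnegative term $\mathbb E\,h(s_N)$, let $N\to\infty$, and apply (F). $\blacksquare$

### 6.3 The Extended OST

We have not used the extended OST [11, Theorem 5.2], but it also follows directly from (F). The estimate below is the one in [11]. Termwise integration, as in the standard proof of Wald's identity [13], removes the need for the stopped process.

**Theorem 6.3.** *Let $\{X_n\}$ be a supermartingale and $U$ a stopping time for a filtration $\{\mathcal F_n\}$. Suppose there are $a,b,M,d>0$ such that $\mathbb P(U>n)\le ae^{-bn}$ for all large $n$, and $|X_{n+1}-X_n|\le Mn^d$ almost surely for all $n\ge1$. Then $X_U$ is integrable and $\mathbb E X_U\le\mathbb E X_0$. Equality holds if $\{X_n\}$ is a martingale.*

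*Proof.* Put $Z_n=(X_{n+1}-X_n)\mathbf 1_{U>n}$. Since $U<\infty$ almost surely, $X_U=X_0+\sum_nZ_n$. The variables $X_0$ and $Z_0$ are integrable, and the bounds $\mathbb E|Z_n|\le Mn^d\,\mathbb P(U>n)$ for $n\ge1$ are summable. Since $\{U>n\}\in\mathcal F_n$, we have $\mathbb E Z_n\le0$, with equality for a martingale. Now apply (F). $\blacksquare$

## 7 Related Work

***Cost analysis and optional stopping.*** Ngo, Carbonneaux and Hoffmann [7] use potential functions to bound nonnegative expected costs. The certificates and theorems considered here, and the growth estimate for $h$, are due to Wang et al. [11]. Wang, Hoffmann and Reps [9, 10] replace exponential tails by moment conditions and also treat recursion and higher moments. Schreuder et al. [8] handle linear loops with samples of unbounded support. Chatterjee et al. [1] treat a class of programs with signed costs and unbounded updates. We do not claim to subsume these extensions.

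***Lower bounds through fixed points.*** Hark et al. [3] characterize sound lower bounds for nonnegative expectations by uniform integrability. Kura, Unno and Tsukada [5] avoid optional stopping by proving uniqueness of fixed points, and their ranking condition plays a role similar to (2). Their core framework is nonnegative and affine, so it does not directly cover signed costs with maximizing nondeterminism.

***Markov chains and decision processes.*** Lemma 5.1 is an infinite-horizon form of Dynkin's formula. See Meyn and Tweedie [6, Chapters 11 and 14] for the formula and the associated comparison theorem for nonnegative functions. The lemma can also be read as the characteristic equation of the occupation measure of an absorbing decision process [2], tested against $h$. Comparing costs with the drop of a function, and choosing a maximizing action, are standard in the potential-theoretic treatment of dynamic programming [4]. These ideas underlie our argument, although the proof invokes no result from these works.

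## 8 Conclusion

We proved that polynomial cost martingales are sound for programs with bounded updates and the concentration property. The two hypotheses give almost-sure termination and the summability estimate (2). The total drop then has mean $h(s_0)$ by cancellation, and the certificate compares it with the cost on each run. Since nothing else about the hypotheses is used, a natural next step is to certify (2) directly for programs with unbounded updates.
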